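# A Nearly Linear Time Path to the Arrow-Debreu Equilibrium for Separable Utilities with Risk Aversion Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a randomized path-following algorithm for Arrow-Debreu exchange markets whose utilities are additively separable, increasing, concave and differentiable, with relative risk aversion at most $2-c$. It computes $\epsilon$-equilibrium prices with an expected number $m\,(\log(mU/\epsilon)/c)^{O(1)}$ of arithmetic operations and evaluations of marginal utilities. Here $m$ counts the nonzero endowments and utility terms, and $U$ bounds the range of the data. The class contains linear, Cobb-Douglas and non-homogeneous utilities, and all CES utilities with exponent $\rho>-1$, including those for which goods are complements. At $\rho=-1$ we show that the problem contains general linear programming, by a reduction that preserves sparsity. Below $-1$ it is known to be PPAD-hard. The algorithm rests on a convex formulation in square roots of prices, a weighted center that sets its own weight, and a solver for sparse monotone equations.

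## 1 Introduction

In an exchange market each agent brings some divisible goods, sells them at the going prices, and spends the proceeds on the bundle she likes best. Arrow and Debreu [1] proved that, under mild conditions, some prices make demand meet supply. We ask how fast such prices can be computed.

For linear utilities, Nenakhov and Primak [16] and Jain [11] described the equilibria by convex inequalities. Ye [22] supplied barrier functions for them and obtained the bound $O(n^4\log(1/\epsilon))$ for $n$ agents who own one good each. Later work produced a flow-type convex program [8], a faster cutting plane method for it [12], combinatorial algorithms [9], and a strongly polynomial algorithm [10]. For the simpler linear Fisher model, the method of Jiang, Li, Sidford and Zhang [13] takes nearly linear time on dense instances. We know of no published nearly linear bound for exchange markets, even with linear utilities.

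Less is known for nonlinear utilities. Polynomial-time algorithms exist under weak gross substitutability [6] and for some non-homogeneous families [3, 7]. Codenotti, McCune, Penumatcha and Varadarajan [5] used powers of the prices as variables to handle constant elasticity of substitution (CES) with exponent $\rho\ge-1$. For each fixed rational $\rho<-1$, Chen, Paparas and Yannakakis [4] proved that finding an approximate equilibrium is PPAD-complete.

Ye [22] measured his bounds against those for linear programming. He asked how to treat general concave utilities, and whether equilibria can be found by a direct primal-dual method. Toward the second question he introduced a path on which a tax is collected and refunded. He also introduced weighted centers whose weights are set by the solution itself.

This paper has two goals. First, we give a nearly linear time algorithm for separable markets with relative risk aversion bounded away from two (Theorem 3, under Assumption 2). It moves prices and money flows together and cuts a tax by one third in each iteration. The utilities enter only through values of their derivatives. Secondly, we show that CES markets with relative risk aversion exactly two, that is, with $\rho=-1$, encode arbitrary sparse linear programs (Theorem 4). For approximate equilibria of CES markets with a fixed exponent, the picture becomes:

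| Exponent | Complexity |
|---|---|
| $-1<\rho\le1$ | nearly linear time (Theorem 3) |
| $\rho=-1$ | polynomial [5], and as hard as linear programming (Theorem 4) |
| $\rho<-1$ | PPAD-hard [4] |

Each iteration expresses price changes in terms of the cuts of a congestion approximator [15, 17, 18, 20]. The closest algorithmic work is Wice's nearly linear time minimum-cost flow algorithm [21], which uses these cuts as coordinates for minimizing a convex function; see also [2]. Our equations have a large skew-symmetric part, because income depends on prices, so they are not the optimality conditions of a convex function of the prices. Section 2 develops a solver for them. A second difficulty is that a few prices may grow by a large factor in one iteration. The self-determined weights of Section 4.3 deal with this.

Throughout, arithmetic operations include comparisons, rounding, and evaluation of logarithms and powers.

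## 2 An Algorithm for Solving Sparse Monotone Equations

The notation of this section is local to it. Consider a map $F:\mathbb R^N\to\mathbb R^N$ given as a sum of small terms,
$$F(x)=F^0+\sum_{r=1}^K A_r^TP_r(A_rx).$$

**Assumption 1.** *The map is monotone, that is, $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'$. Numbers $D\ge2$ and $R\ge N+K$ are given such that:*

- *Each $A_r$ has at most $D$ rows. Each row has one nonzero entry, which lies in $(0,1]$. The entries in any one column, over all the $A_r$, add up to at most $D$.*
- *Each $P_r$ is $D$-Lipschitz in the maximum norm.*
- *$\|F(0)\|_\infty\le D$, and $F(x^*)=0$ for some $x^*$ with $\|x^*\|_1\le R$.*

Given $0<\epsilon<1$, we seek $x$ with $\|F(x)\|_\infty\le\epsilon$. Dividing $F$ and $\epsilon$ by $D$, we may assume $\|F(0)\|_\infty\le1$. We will follow a trajectory of small $\ell_1$ length, and do work only when a variable has moved noticeably, as in quantized-state simulation [14].

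### 2.1 A layered dynamics

Let $C_2$, and then $C_1$, be sufficiently large absolute integer constants. Put
$$J=\lceil C_1\log_2(RD/\epsilon)\rceil,\quad L=C_2J,\quad T=2^L,\quad \lambda=\frac{\epsilon}{J+4},\quad \delta=\frac{\lambda}{6000L^3}.$$
Coordinate $i$ has *copies* $(i,\sigma,j)$, with sign $\sigma=\pm1$ and layer $j=0,\dots,J$. A copy has mobility $\rho=2^j/T$ and threshold $\theta=(j+1)\lambda$. Thus faster copies need a larger force to move.

The state $z_t\ge0$ has one entry per copy, and $z_t=0$ for $t\le0$. It represents the point $x_t(i)=\sum_{\sigma,j}\sigma z_t(i,\sigma,j)$. Operations on vectors of copies are entrywise, and $h$ ranges over $1,2,4,\dots,T$.

We keep an estimate $g_t$ of $F(x_{t-1})$ by storing a value for each term. Term $r$ is evaluated anew, with error at most $\delta/(2D)$, whenever $A_rx_{t-1}$ is more than $\delta/(2D^2)$ away in maximum norm from its value at the last evaluation. Hence $\|g_t-F(x_{t-1})\|_\infty\le\delta$.

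Let $a_t=\min\{1,\max\{0,1-2t/T\}\}$ and $u_0=0$. At step $t=1,\dots,T$ each copy computes
$$\mu_t=\frac1{8L}\sum_{h\ge2}\frac{z_{t-1}-z_{t-h}}{h\rho},\qquad \varphi_t=-(\sigma g_t(i)+\theta+a_t+\mu_t).$$
It keeps $u_t=u_{t-1}$ if $|\varphi_t-u_{t-1}|\le2\delta$. Otherwise it resets $u_t$ to the multiple of $\delta$ nearest to $\varphi_t$. Then it moves to
$$z_t=\max\{0,\,z_{t-1}+\rho u_t\}.$$
The algorithm returns $x_{t-1}$ as soon as $\|g_t\|_\infty\le\epsilon-\delta$. In the analysis we let it run for all $T$ steps.

Write $\Delta_hz_t=z_t-z_{t-h}$, $v_t=\Delta_1z_t/\rho$ and $V_t=v_t+\mu_t$. Then
$$\rho V_t=\sum_h\beta_h\frac{\Delta_hz_t}{h},\qquad \beta_1\ge\frac12,\quad \beta_h\ge\frac1{8L},\quad \sum_h\beta_h\le2.$$
We claim that every copy satisfies, at every integer time $t\le T$,
$$V_t+\sigma F_i(x_t)+\theta+a_t=n_t+e_t,\qquad n_t\ge0,\quad n_tz_t=0,\quad |e_t|\le4\delta. \tag{1}$$
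For $t\le0$ this holds with $e_t=0$. For $t\ge1$ it holds with $n_t=v_t-u_t$, provided that $\|F(x_t)-F(x_{t-1})\|_\infty\le\delta$. We verify this proviso by induction, together with a bound on $z_t$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm with weights $1/\rho$. If $y_t=y_0$ for all $t\le0$, then
$$2\sum_{t=1}^{t_0}\langle\Delta_hy_t,y_t\rangle=\sum_{t=1}^{t_0}\|\Delta_hy_t\|^2+\sum_{t_0-h<t\le t_0}\|y_t\|^2-h\|y_0\|^2. \tag{2}$$
Let $z^*$ place the positive and negative parts of $x^*$ in layer $J$. Then $\|z^*\|^2\le R^2T/2^J\le RT$. Suppose that (1) holds up to time $t_0$. Multiply it by $z_t-z^*$ and sum over copies and times. The $F$ term is nonnegative by monotonicity, and the $n_t$ term is nonpositive. Also $\lambda\le\theta+a_t\le2$. Applying (2) to $y_t=z_t-z^*$ gives
$$\frac14\|z_{t_0}-z^*\|^2+\frac\lambda2\sum_{t=1}^{t_0}\|z_t\|_1\le4RT. \tag{3}$$

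Hence the entries of $z_t$ and $g_{t+1}$ are $2^{O(J)}$ in absolute value for $t\le t_0$. The same is true of $u_{t+1}$, since $|v_t|\le|u_t|$ and $|\mu_{t+1}|\le\frac18\max_{t'\le t}|v_{t'}|$. The next step therefore changes $F$, which is $D^2$-Lipschitz, by at most $2^{O(J)}/T$. This is below $\delta$ when $C_2$ is large. So (1) and (3) hold throughout.

### 2.2 The length of the trajectory

Let $\ell=\sum_t\|\Delta_1z_t\|_1$, where sums over $t$ now run from $1$ to $T$. Apply $\Delta_h$ to (1), multiply by $\Delta_hz_t$, and sum. Again the $F$ term is nonnegative and the $n_t$ term is nonpositive. We have $\sum_t\|\Delta_hz_t\|_1\le h\ell$ and $|\Delta_ha_t|\le2h/T$. Using (3), and (2) with $y_t=\Delta_hz_t$, we get
$$\frac1{16Lh}\sum_t\|\Delta_h^2z_t\|^2\le8\delta h\ell+\frac{32hR}{\lambda}.$$
Put $E=128L^3(\delta\ell+4R/\lambda)$, so that $\sum_t\|\Delta_h^2z_t/h\|^2\le E/L^2$.

We pass to first differences by the classical argument of Marchaud. We have
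$$\frac{\Delta_h}{h}=\frac{\Delta_{2h}}{2h}+\frac{\Delta_h^2}{2h},$$
and $\Delta_Tz_t=\Delta_T^2z_t$ for $t\le T$. The triangle inequality gives
$$\sum_t\|\Delta_hz_t/h\|^2\le E\ \text{ for every }h,\qquad \sum_t\sum_{\rm copies}\rho V_t^2\le4E. \tag{4}$$

The layers convert this quadratic bound into an $\ell_1$ bound. Call a copy *active* at time $t$ if $z_t>0$. Suppose that $(i,\sigma,j)$ is active and $j\ge1$. Subtracting its equation (1) from that of the copy one layer below gives
$$V_t(i,\sigma,j-1)-V_t(i,\sigma,j)\ge\lambda-8\delta\ge\lambda/2.$$
Consequently its mobility $\rho_j=2\rho_{j-1}$ satisfies
$$\rho_j\le\frac8{\lambda^2}\left(2\rho_{j-1}V_t(i,\sigma,j-1)^2+\rho_jV_t(i,\sigma,j)^2\right).$$
By (4), the mobilities of active copies, summed over all times, total at most $2N+96E/\lambda^2$. The term $2N$ accounts for layer $0$.

Upward moves make up at least half of $\ell$, and a copy that has just moved up is active. By the Cauchy-Schwarz inequality,
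$$\ell\le2\sqrt{(2N+96E/\lambda^2)E}\le2N+21E/\lambda.$$
When $E$ is substituted, the coefficient of $\ell$ on the right is $21\cdot128/6000<1/2$. Therefore
$$\ell=O(L^3R/\lambda^2),\qquad E=O(L^3R/\lambda). \tag{5}$$

By (4), at some time $t>T/2$ every copy in layer $J$ has $V_t^2\le8E/2^J$. This is at most $\lambda^2$ when $C_1$ is large. Then (1), applied with both signs, gives $\|F(x_t)\|_\infty\le(J+2)\lambda+4\delta$. So $\|g_t\|_\infty\le\epsilon-\delta$, and the algorithm stops.

### 2.3 Complexity analysis

By the column bound in Assumption 1, there are at most $K+2D^3\ell/\delta$ evaluations of terms. Each affects at most $D$ entries of $g_t$, and an entry changes by at most $3\delta$ per step. Let $\operatorname{Var}$ denote total variation in time, counted from an initial value $0$. Then $\sum_i\operatorname{Var}(g(i))=O(N+D^4\ell)$.

Fix a copy. Between consecutive resets, $\varphi$ moves by more than $3\delta/2$. So there are at most $\operatorname{Var}(\varphi)/\delta$ resets, and $\operatorname{Var}(u)\le2\operatorname{Var}(\varphi)$.

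The sequence $v$ equals $u$, except that within a run of negative values of $u$ it may take one value in $(u_t,0]$ and then vanish until the run ends. If both sequences are padded with a final zero, this cannot increase the variation. Hence $\operatorname{Var}(v)\le2\operatorname{Var}(u)$, and $v$ changes at most three times per reset.

Finally, $\mu$ is a nonnegative combination of time shifts of $v$ with total weight at most $1/8$. So $\operatorname{Var}(\mu)\le\frac12\operatorname{Var}(\varphi)$, and the definition of $\varphi$ yields $\operatorname{Var}(\varphi)\le2\operatorname{Var}(g(i))+O(1)$. Over all copies, $v$ changes $O(J(N+D^4\ell)/\delta)$ times.

The sequences $z_t$, $x_t$, $\mu_t$ and $\varphi_t$ are piecewise affine in $t$. A change of $v$ creates $O(L)$ breakpoints, and an evaluation of a term creates $O(DJ)$. Between breakpoints, one division gives the time at which a copy next resets or reaches zero. Each row of each $A_r$ specifies an interval in which one coordinate may move without causing an evaluation. We keep the endpoints of these intervals in two heaps per coordinate. A priority queue then takes us from one event to the next, skipping all other steps, and a counter maintains the stopping test. With (5), we obtain

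**Theorem 1.** *Under Assumption 1, a point with $\|F(x)\|_\infty\le\epsilon$ can be found with $R\,(D\log R/\epsilon)^{O(1)}$ arithmetic operations and evaluations of single terms $P_r$. The arguments of these evaluations, and the reciprocal of the accuracy they need, are at most $(RD/\epsilon)^{O(1)}$ in magnitude.*

## 3 A Convex Formulation of the Arrow-Debreu Equilibrium Problem

There are $n$ goods, each in unit supply. Agent $i$ owns $w_{ij}\ge0$ of good $j$, where $\sum_iw_{ij}=1$. Her utility is $\sum_ju_{ij}(x_{ij})$, summed over the goods she values, and she buys no other goods. Let $m$ be the number of nonzero $w_{ij}$ plus the number of terms $u_{ij}$.

**Assumption 2.** *Every agent owns some good and values some good. Each $u'_{ij}$ is positive, continuous and nonincreasing on $(0,\infty)$. For given $c\in(0,1]$ and $U\ge2$, each function $x^{2-c}u'_{ij}(x)$ is nondecreasing, and all $u'_{ij}(1)$ and all nonzero $w_{ij}$ lie in $[1/U,U]$.*

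For twice differentiable utilities, the condition involving $c$ says that the relative risk aversion $-xu''(x)/u'(x)$ is at most $2-c$. CES preferences are represented by $u'_{ij}(x)=\alpha_{ij}x^{\rho-1}$, so for $\rho>-1$ we can take $c=\min\{1,1+\rho\}$.

Let $0<\epsilon<1$. We call $p>0$ an *$\epsilon$-equilibrium* if there are bundles $x_i\ge0$ and numbers $\beta_i>0$ such that:

- **(a)** For every good $j$ that $i$ values, $\beta_iu'_{ij}(x_{ij})\le e^{\epsilon}p_j$. If $x_{ij}>0$, then also $\beta_iu'_{ij}(x_{ij})\ge e^{-\epsilon}p_j$.
- **(b)** Every agent has $|p^Tx_i-p^Tw_i|\le\epsilon\,p^Tw_i$.
- **(c)** Every good has $\sum_ix_{ij}\le1+\epsilon$. If $p_j$ is at least $\epsilon$ times the average price, then also $\sum_ix_{ij}\ge1-\epsilon$.

Condition (a) says that $x_i$ is the best bundle of its cost, once each utility term is rescaled by a factor between $e^{-\epsilon}$ and $e^\epsilon$.

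### 3.1 The money network

A *money network* with parameters $B\ge1$ and $c\in(0,1]$ is a directed multigraph, without loops or isolated vertices, with a function $G_e:[0,\infty)\to[0,\infty)$ on each arc. We require that
$$G_e(0)=0,\qquad G_e\text{ is }B\text{-Lipschitz},\qquad G_e(\kappa)/\kappa^c\text{ is nondecreasing}.$$
Given numbers $r_v>0$ at the vertices, arc $e=(u,v)$ carries the flow $r_ur_vG_e(r_u/r_v)$. We call $r$ *$\eta$-balanced* if $\max_vr_v=1$ and the absolute differences between inflow and outflow, summed over the vertices, total at most $\eta$.

**Lemma 1.** *Under Assumption 2, finding an $\epsilon$-equilibrium reduces to finding an $\eta$-balanced vector in a money network with $O(m)$ arcs and parameters $B$ and $c/4$. Both $B$ and $1/\eta$ are polynomial in $mU/(c\epsilon)$.*

*Proof.* Put
$$\gamma=\frac{\epsilon^2}8,\quad x_0=\frac{\epsilon\gamma}{8mU},\quad \epsilon'=\min\Big\{\frac c2,\frac{\epsilon}{\log(1/x_0)}\Big\},\quad \eta=\frac{x_0^2}{16U}.$$
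For each utility term let $\bar u'(x)=u'(x)x^{-\epsilon'}$ on $[x_0,2]$. Extend $\bar u'$ continuously by a multiple of $1/x$ on each side. Its slopes on a log-log scale lie between $-(2-c/2)$ and $-\epsilon'$, and
$$x_0/(8U)\le x\bar u'(x)\le U/x_0^2.$$
Define $X(\kappa)$ by $\kappa^2\bar u'(X)=1$, and let $G(\kappa)=X(\kappa)/\kappa$. Then $G(\kappa)/\kappa=X\bar u'(X)$, and the log-log slopes of $G$ lie between $c/4$ and $2/\epsilon'$. So $G$ is admissible with $B=2U/(\epsilon'x_0^2)$. It can be evaluated to any accuracy by bisection.

The vertices are the agents, the goods, and one extra vertex $o$. Write $\beta_i=r_i^2$, $p_j=r_j^2$ and $P=\sum_jp_j$. Each utility term gives an arc $(i,j)$ with the function just defined. It carries $p_jx_{ij}$, where $\beta_i\bar u'_{ij}(x_{ij})=p_j$. Arcs $(j,i)$, $(j,o)$ and $(o,j)$ get the functions $w_{ij}\kappa$, $\gamma\kappa$ and $\gamma\kappa/n$. They carry $w_{ij}p_j$, $\gamma p_j$ and $\gamma r_o^2/n$. An $\eta$-balanced vector therefore satisfies
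$$|p^Tx_i-p^Tw_i|\le\eta,\qquad \gamma|r_o^2-P|\le\eta,\qquad \Big|p_j\sum_ix_{ij}+\frac{\gamma P}n-(1+\gamma)p_j\Big|\le2\eta.$$

Some vertex has $r_v=1$. If it is an agent, she spends at least $x_0/(8U)$, while her income is at most $P$. In this case and in the other two, $P\ge x_0/(16U)$. Hence $\eta\le x_0P\le\gamma P/(8n)$.

The last displayed inequality now gives $p_j\ge\gamma P/(2n)$ and $\sum_ix_{ij}\le1+\gamma$. It also gives $\sum_ix_{ij}\ge1-\epsilon/4$ when $p_j\ge\epsilon P/n$. Every income is at least $\gamma P/(2nU)\ge4x_0P/\epsilon$.

Condition (a) holds wherever $x_{ij}\ge x_0$. If $x_{ij}<x_0$, then $\beta_iu'_{ij}(x_0)<p_j$, so some number in $[0,x_0]$ satisfies (a) exactly, and we use it instead. These replacements change an agent's spending by at most $x_0P$, and the demand for a good by at most $mx_0$. Thus (b) and (c) hold. ∎

### 3.2 The cone of an arc

Fix an arc with function $G$. Let $\Gamma$ be the graph of $G$ together with the ray $\{0\}\times(-\infty,0]$. For $\kappa\ge0$ define
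$$f(\kappa)=\int_0^\kappa G,\qquad f^*(g)=\sup_{\kappa\ge0}(\kappa g-f(\kappa)),$$
$$\Phi(\kappa,g)=f(\kappa)+f^*(g)-\kappa g=\sup_{\kappa'\ge0}\int_\kappa^{\kappa'}(g-G).$$
The function $\Phi$ is nonnegative and vanishes exactly on $\Gamma$.

We describe the state of arc $(u,v)$ by $z=(q,s,a,b)$, where $q=r_u$ and $s=r_v$. The money $qa$ leaves $u$ and the money $sb$ arrives at $v$. The difference is a subsidy. Define
$$Q(z)=sb-qa,\qquad \langle z,z'\rangle=sb'+s'b-qa'-q'a,$$
so that $Q(z+z')=Q(z)+\langle z,z'\rangle+Q(z')$. Write $\kappa=q/s$ and $g=a/s$. Let $K$ be the closure of
$$\{z:\ q\ge0,\ s>0,\ Q(z)\ge s^2\Phi(\kappa,g)\}.$$
The last inequality reads $b\ge sf(q/s)+sf^*(a/s)$, so $K$ is a convex cone. The same inequality gives $\langle z,z'\rangle\ge ss'(\Phi(\kappa,g')+\Phi(\kappa',g))$. Hence
$$\langle z,z'\rangle\ge0\quad\text{and}\quad Q(z+z')\ge Q(z)\qquad\text{for all }z,z'\in K. \tag{6}$$

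A small subsidy forces the flow to be nearly correct. For $z\in K$ with $s>0$,
$$|qa-qsG(\kappa)|\le q\sqrt{2BQ(z)}+2Q(z). \tag{7}$$
To see this, put $t=|g-G(\kappa)|$. If $g\ge G(\kappa)$ or $t\le B\kappa$, the Lipschitz bound gives $\Phi\ge t^2/(2B)$. Otherwise it gives $\Phi\ge\kappa t/2$.

For a family $z_e=(r_u,r_v,a_e,b_e)$, one for each arc, define the *tax* at $v$ by
$$d_v=\sum_{e\text{ into }v}b_e-\sum_{e\text{ out of }v}a_e.$$
The money collected at $v$ is $r_vd_v$. Any two families satisfy
$$\sum_eQ(z_e)=r^Td,\qquad \sum_e\langle z_e,z'_e\rangle=r^Td'+r'^Td. \tag{8}$$
By (7) and (8), the exact equilibria of the network are the solutions with $r>0$ of the convex system $z_e\in K_e$, $d=0$.

## 4 A Path-Following Algorithm for Balancing a Money Network

Add the reverse of every arc, with $G=0$. Each vertex $v$ then has equal in-degree and out-degree $n_v\ge1$. In this section $m$ is the resulting number of arcs, $0<\eta<1$, and
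$$\Lambda=100\ln(3m),\qquad M=\Lambda^2.$$
We call a quantity *moderate* if its magnitude is at most $(mB/(c\eta))^{O(1)}$. The notation $\tilde O$ hides factors $(\log(mB/\eta)/c)^{O(1)}$.

The algorithm keeps the total subsidy between $m$ and $2m$ while it lowers the tax. By (8), the largest price must grow, so the subsidy becomes negligible in comparison.

### 4.1 Central points

Fix an arc and a point $z=(q,s,a,b)$ with $q,s>0$. Put $y=qa$, assume $k=Q(z)>0$, and choose a *width* $w>0$. The *coordinates at $z$* of a vector $\Delta=(q',s',a',b')$ are the vectors $\xi,\phi\in\mathbb R^2$ given by
$$\xi=\Big(w\Big(\frac{q'}q-\frac{s'}s\Big),\ k\frac{s'}s\Big),\qquad qa'=y\frac{s'}s+w\phi_1,\qquad sb'=y\frac{q'}q+w\phi_1-k\phi_2. \tag{9}$$
Substitution shows that $Q(\Delta)=-\xi^T\phi$. The point $z$ itself has $\xi=(0,k)$ and $\phi=(0,-1)$, so $\langle z,\Delta\rangle=\xi_2-k\phi_2$. Define
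$$\|\Delta\|=\|\xi\|_1+k\|\phi\|_1.$$
Then $\|z\|=2k$ and $|\langle z,\Delta\rangle|\le\|\Delta\|$. We call $z$ *$M$-central* if $k\ge1$ and $z+\Delta\in K$ whenever $\|\Delta\|\le k/M$.

**Lemma 2.** *If $z$ is $M$-central with width $w$, then*

1. *$\|z'\|\le4M\langle z,z'\rangle$ for all $z'\in K$;*
2. *$k/M\le w\le M(q\sqrt{2Bk}+2k)$;*
3. *$|y|\le14M^2w^2/c$.*

*Proof.* By (6), $|\langle\Delta,z'\rangle|\le\langle z,z'\rangle$ whenever $\|\Delta\|\le k/M$. Taking $\Delta$ along each of the four coordinate axes proves part 1.

Moving from $z$ by $-k/M$ in $\xi_1$ multiplies $q$ by $1-k/(Mw)$, which must be nonnegative. Moving by $\pm1/M$ in $\phi_1$ changes $qa$ by $\pm w/M$ and preserves $q$, $s$ and $Q$. With (7), these observations prove part 2.

Let $h=k/(Mw)\le1$. Moves in $\xi_1$ preserve $s$, $a$ and $Q$. So the convex function $t\mapsto s^2\Phi(\kappa(1+t),g)$ takes values in $[0,k]$ on $[-h,h]$. Its derivative $qsG(\kappa(1+t))-y$ therefore has absolute value at most $2k/h=2Mw$ at $t=0$ and at $t=h/2$. On the other hand,
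$$G(\kappa(1+h/2))\ge(1+h/2)^cG(\kappa)\ge(1+ch/3)G(\kappa).$$
Hence $qsG(\kappa)\le12Mw/(ch)\le12M^2w^2/c$. Adding $2Mw$ and using $Mw\ge1$ proves part 3. ∎

Part 3 is the only place in this section where $c>0$ is needed.

### 4.2 Weighted centers from chords

A point $\zeta=(\bar q,\bar s,\bar a,\bar b)$ with $\bar q,\bar s>0$ is a *center of weight $\nu>0$* if $Q(\zeta)=\nu$ and there are $\ell,t>0$ with
$$(\bar\kappa-\ell,\ \bar g-t)\in\Gamma,\qquad(\bar\kappa+\ell,\ \bar g+t)\in\Gamma,\qquad8\bar s^2\ell t=\nu.$$
Here $\bar\kappa=\bar q/\bar s$ and $\bar g=\bar a/\bar s$. Thus a center lies over the midpoint of a chord that spans a rectangle of prescribed area. Centers take the place of a barrier function.

Each positive triple $(\bar q,\bar s,\nu)$ determines exactly one center. Indeed,
$$\tfrac12\big(G(\bar\kappa+\ell)-G(\bar\kappa-\ell)\big)-\nu/(8\bar s^2\ell)$$
is continuous and increasing for $0<\ell\le\bar\kappa$, with slope at least $\nu/(8\bar q^2)$. Either it has a zero, or we take $\ell=\bar\kappa$ and the chord ends on the vertical ray. This also shows that the center can be found by bisection. It is Lipschitz in $(\bar q,\bar s,\nu)$, with a moderate constant when these numbers and their reciprocals are moderate.

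**Lemma 3.** *Let $\zeta$ and $\zeta'$ be centers of weights $\nu$ and $\nu'$.*

1. *$\zeta\in K$ and $\langle\zeta,\zeta'\rangle\ge2\sqrt{\nu\nu'}$.*
2. *If $\nu\ge1$ and $z-\zeta\in K$, where $z=(q,s,a,b)$, then $z$ is $40(Q(z)/\nu)^2$-central with width $q\bar st$.*

*Proof.* On the rectangle spanned by the chord, $\Phi$ is at most the area $4\ell t$, so $\bar s^2\Phi\le\nu/2$. Put
$$\Delta_1=\bar s\ell\,(1,0,0,\bar g),\qquad\Delta_2=\bar st\,(0,0,1,\bar\kappa),\qquad\Delta_3=(0,0,0,\nu/(2\bar s)).$$
The six points $\zeta\pm\Delta_i$ lie over this rectangle and have $Q\ge\nu/2$. They are therefore in $K$, and so is $\zeta$.

Direct calculation gives
$$\langle\zeta,\zeta'\rangle=\alpha^2+\alpha'^2+\bar s\bar s'(\bar\kappa-\bar\kappa')(\bar g-\bar g'),\qquad\alpha=\sqrt{\nu\bar s'/\bar s},\quad\alpha'=\sqrt{\nu'\bar s/\bar s'}.$$
The points of $\Gamma$ are totally ordered. Unless the two chords are nested, their midpoints are ordered and the last term is nonnegative. If they are nested, then
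$$|(\bar\kappa-\bar\kappa')(\bar g-\bar g')|\le(\ell-\ell')(t-t')\le\big(\sqrt{\ell t}-\sqrt{\ell't'}\big)^2,$$
and the last term is at least $-(\alpha-\alpha')^2/8$. In both cases $\langle\zeta,\zeta'\rangle\ge2\alpha\alpha'$, which proves part 1.

For part 2, let $k=Q(z)$ and $\beta=\nu/k$. By (6), $\beta\le1$. The cone contains $z\pm\Delta_i$ and $z\pm z$. In particular $|\langle z,\Delta_i\rangle|\le2k$. In the coordinates $(\xi_1/k,\xi_2/k,\phi_1,\phi_2)$ at $z$,
$$\Delta_1=(\beta/8,0,0,*),\quad z=(0,1,0,-1),\quad\Delta_2=(0,0,1,*),\quad\Delta_3=\Big(0,0,0,-\frac{\beta s}{2\bar s}\Big),$$
where $|*|\le2$ and $s\ge\bar s$. Each unit vector is a combination of these four whose absolute coefficients total at most $(8/\beta)(1+4/\beta)\le40/\beta^2$. Convexity of $K$ completes the proof. ∎

### 4.3 A center that sets its own weight

Let $z$ be $M$-central. Define $\mathcal R(z)$ as the set of points $\hat z=\zeta+\lambda z$, where $\zeta$ is a center of weight $\nu\in[1,3m]$ and
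$$\lambda=\frac1{50}-\frac{\ln\nu}\Lambda,\qquad N=\langle z,\zeta\rangle+\lambda k,\qquad\nu=\min\{3m,\ 1+N/\Lambda\}. \tag{10}$$
Note that $1/100\le\lambda\le1/50$. The term $\lambda z$ will absorb the errors of the solver. As in the self-dual centers of [22], the weight depends on the center. Here it grows with the distance moved, which keeps a distant point central. Expanding $Q$ gives
$$Q(\hat z)=\nu+\lambda N\le1+0.03N,\qquad\langle z,\hat z\rangle=N+\lambda k. \tag{11}$$

**Lemma 4.** *The coordinates $(\xi,\phi)$ of $\hat z-z$, for $\hat z\in\mathcal R(z)$, form the graph of a maximal monotone map $\phi=Y(\xi)$. Its domain is open and contains $0$. The map $H=Y\circ(I+Y)^{-1}$ is nonexpansive on $\mathbb R^2$, and $\|H(0)\|_2\le14M$.*

*If $q,s,1/q,1/s$ and $k$ are moderate, then $H$ and the corresponding center can be evaluated at a moderate argument, to inverse moderate accuracy, with $\tilde O(1)$ operations and approximate evaluations of $G$.*

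*Proof.* Take two points of $\mathcal R(z)$. Lemma 3 gives $Q(\zeta-\zeta')\le(\sqrt\nu-\sqrt{\nu'})^2$. By (10),
$$(\lambda-\lambda')(N-N')\le-(\nu-\nu')\ln(\nu/\nu')\le-4(\sqrt\nu-\sqrt{\nu'})^2.$$
Since $Q(\hat z-\hat z')=Q(\zeta-\zeta')+(\lambda-\lambda')(N-N')$, we obtain
$$(\xi-\xi')^T(\phi-\phi')=-Q(\hat z-\hat z')\ge3(\sqrt\nu-\sqrt{\nu'})^2. \tag{12}$$
So the relation is monotone. Moreover $\xi$ determines $\nu$, and hence $\hat z$.

Next, any center of weight $\nu\ge1$ with $\langle z,\zeta\rangle\le N$ satisfies
$$\bar s/s\ge1/(2N),\qquad\bar q/q\ge1/(32MwN). \tag{13}$$
The first bound follows from $\langle z,\zeta-\Delta_3\rangle\ge0$. For the second, Lemma 2 applied to $\zeta\pm\Delta_2$ gives $\|\Delta_2\|\le4MN$. On the other hand, $\ell\le\bar\kappa$ gives $\|\Delta_2\|\ge q\bar st/w\ge q/(8\bar qw)$.

We claim that the domain of $Y$ is described by $\hat q>q/100$ and $\hat s>s/100$, where $\hat q,\hat s$ are the first two entries of $\hat z$. These conditions are clearly necessary. Given them, the center of weight $\nu$ with entries $\hat q-\lambda q$ and $\hat s-\lambda s$ exists for all $\nu$ in a subinterval of $[1,3m]$ that contains $3m$. If the subinterval does not contain $1$, then $N\to\infty$ at its left end, by (13). So the continuous function $\min\{3m,1+N/\Lambda\}-\nu$ is nonnegative at or near the left end, and nonpositive at $3m$. It has a root, which is unique by (12).

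The root depends continuously on $(\hat q,\hat s)$. Indeed, a limit of roots cannot leave the subinterval, since that would force $N\to\infty$ and $\nu=3m$. The limit is therefore a root.

By (11) and (13), $\|Y\|_2\to\infty$ at the boundary of the domain. Thus $I+Y$ is continuous, injective and proper. Its image is closed, and is open by invariance of domain, so it is all of $\mathbb R^2$. By Minty's theorem [19, Chapter 12], $Y$ is maximal monotone and $H$ is nonexpansive.

At $\xi=0$ we have $Q(\hat z-z)=0$. So $\langle z,\hat z\rangle=k+Q(\hat z)$, and (11) gives $\langle z,\hat z\rangle\le3k$. Lemma 2 yields $\|\hat z-z\|\le14Mk$, that is, $\|Y(0)\|_1\le14M$. Monotonicity between $(0,Y(0))$ and $(-H(0),H(0))$ gives $\|H(0)\|_2\le\|Y(0)\|_2$.

It remains to solve $\xi+Y(\xi)=\omega$ for a moderate $\omega$. The solution has $\|\xi\|_2\le\|\omega-Y(0)\|_2$, so its $\phi$ and $N$ are moderate. By (13) it lies in a known convex region of moderate size, at inverse moderate distance from the boundary of the domain. Throughout that region $1/\bar q$ and $1/\bar s$ are moderate. This follows from the distance bound when $\nu=3m$, and from (13) when $\nu<3m$.

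Hence $\phi$ is Lipschitz in $(\xi,\nu)$ there, with a moderate constant. Inequality (12) then makes $\nu$, and so $Y$, Lipschitz in $\xi$ with a moderate constant. Its proof also shows that an approximate root $\nu$ of (10) is close to the exact root. Therefore nested bisection on $\nu$ and $\ell$ evaluates $Y$.

Finally, run the ellipsoid method in the plane, cutting with the residual $\xi+Y(\xi)-\omega$ until it is small. Since $I+Y$ is strongly monotone and Lipschitz on the region, every cut retains a disc of inverse moderate radius about the solution. So $\tilde O(1)$ cuts suffice. ∎

### 4.4 One iteration

We maintain a family $z_e$ with widths $w_e$, and a number $\tau>0$, such that
$$\text{every }z_e\text{ is }M\text{-central},\qquad|d_v-\tau n_v|\le\tau n_v/10\ \text{ for all }v,\qquad r^Td\le2m. \tag{14}$$
An iteration restores (14) with $2\tau/3$ in place of $\tau$. Its target is the tax $d^*_v=2\tau n_v/3$, which satisfies $0.6d\le d^*\le0.75d$.

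Consider a new family $z'_e$ with $r'_v=r_v(1+x_v)$. For $e=(u,v)$, the difference $z'_e-z_e$ has coordinates $(\Xi_ex,\phi_e)$ at $z_e$, where
$$\Xi_ex=(w_e(x_u-x_v),\ k_ex_v).$$
Define a skew-symmetric matrix $S$ by
$$\tilde x^TSx=\sum_{e=(u,v)}y_e(\tilde x_ux_v-\tilde x_vx_u).$$
With $\circ$ denoting the entrywise product, (9) gives
$$r\circ(d^*-d')=r\circ(d^*-d)+Sx+\sum_e\Xi_e^T\phi_e. \tag{15}$$

**Lemma 5.** *Under (14), there is a family with $z'_e\in\mathcal R(z_e)$ for all $e$, with $d'=d^*$, and with*
$$\sum_e\|z'_e-z_e\|+\sum_vr_vd_v|x_v|=O(Mm).$$

*Proof.* Let $A(x)$ be the right side of (15) with $\phi_e=Y_e(\Xi_ex)$. The domain of each $Y_e$ has $0$ in its interior. So $A$ is maximal monotone, by the composition and sum rules [19, 12.43 and 12.44].

Let $\bar x$ have all entries $-3/4$, and suppose that $A(x)^T(x-\bar x)\le0$. This says that $(r'-r/4)^T(d'-d^*)\ge0$. Put $Z=\sum_e\langle z_e,z'_e\rangle$. By (8),
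$$r'^Td'-\frac Z4+\frac{r^Td}{16}=\Big(r'-\frac r4\Big)^T\Big(d'-\frac d4\Big)\ge\Big(r'-\frac r4\Big)^T\Big(d^*-\frac d4\Big)\ge\frac{r'^Td}4-\frac{3r^Td}{16}.$$
By (8) and (11), $r'^Td'\le m+0.03Z$. Therefore $Z+r'^Td\le6m+0.12Z$, and
$$Z+r'^Td\le7m. \tag{16}$$

For each $t>0$, maximality gives a solution of $A(x)+t(x-\bar x)=0$. These solutions satisfy (16), so they are bounded. The graph of $A$ is closed, so a limit point as $t\to0$ is a zero of $A$. That zero satisfies (16) too, and Lemma 2 gives the stated bound. ∎

**Cut coordinates.** Form an undirected graph by giving each arc $e$ the capacity $w_e$. Add a vertex $0$, with $x_0=0$, and join each $v$ to it by an edge of capacity
$$w_v=r_vd_v+\sum_{e\text{ into }v}k_e\ \ge1.$$
Write $w(C)$ for the total capacity of the edges crossing a vertex set $C$. We use the following result of Li, Rao and Wang [15], combined with Sherman's routing algorithm [20].

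> Let a connected graph have $O(m)$ edges, with moderate capacities whose reciprocals are moderate. For a known $\Theta=\tilde O(1)$, $\Theta\ge2$, a randomized algorithm finds in time $\tilde O(m)$ a laminar family $\mathcal C$ of nonempty proper vertex sets, with each vertex in at most $\Theta$ sets. With high probability, every vector $b$ with zero sum and $|b(C)|\le w(C)$ for all $C\in\mathcal C$ is the net outflow of a flow that uses each edge at most $\Theta$ times its capacity. Such a flow can be found in time $\tilde O(m)$.

Section 4.5 verifies that our capacities qualify. We represent price changes as
$$x=\sum_{C\in\mathcal C}\chi_C\,\frac{\mathbf 1_C-\mathbf 1_C(0)\mathbf 1}{w(C)}.$$
By linear programming duality, the least $\|\chi\|_1$ representing $x$ is the maximum of $b^Tx$ over the vectors $b$ above. It is therefore at most $\Theta$ times the sum, over all edges, of the capacity times the absolute difference of $x$ across the edge (cf. [21, Lemma 3.2]). For the $x$ of Lemma 5 this is $O(\Theta Mm)$.

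The maps $Y_e$ are not Lipschitz. We therefore introduce multipliers $\psi_e\in\mathbb R^2$, as in the augmented Lagrangian method, and put
$$\phi_e=H_e(\Xi_ex+\psi_e),\qquad\text{so that}\qquad\phi_e=Y_e(\Xi_ex+\psi_e-\phi_e).$$
Let $\sigma$ be the right side of (15) for these $\phi_e$, extended to vertex $0$ so that it sums to zero. Define
$$F(\chi,\psi)=\Big(\big(\sigma(C)/w(C)\big)_{C\in\mathcal C},\ (\psi_e-\phi_e)_e\Big).$$

**Lemma 6.** *If $\mathcal C$ has the routing property above, then $F$ satisfies Assumption 1 with $D=O(\Theta M^2/c)$ and $R=O(\Theta Mm)$.*

*Proof.* Let dots denote differences between the values at two points. Since $S$ is skew-symmetric,
$$\dot F^T(\dot\chi,\dot\psi)=\sum_e\Big[(\Xi_e\dot x+\dot\psi_e-\dot\phi_e)^T\dot\phi_e+\|\dot\psi_e-\dot\phi_e\|_2^2\Big]\ge0.$$
So $F$ is monotone. Lemma 5, with $\psi_e=Y_e(\Xi_ex)$, supplies a zero of $\ell_1$ norm $O(\Theta Mm)$. At the origin, Lemma 4 shows that $\sigma$ is the net outflow of a flow using each edge at most $14M$ times its capacity. Hence $\|F(0)\|_\infty\le14M$.

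The contribution of $\phi_e$ and $\psi_e$, for $e=(u,v)$, is one term. Its matrix has:

- a row with entry $w_e/w(C)$ for each $C$ crossed by $e$;
- a row with entry $k_e/w(C)$ for each $C$ crossed by the edge $(v,0)$;
- two unit rows for $\psi_e$.

These are $O(\Theta)$ rows, and the term is $O(\Theta)$-Lipschitz. Over all such terms, each column sums to at most $1$.

It remains to treat $S$. The flow $y$ has net outflow $\sum_{e\text{ into }v}k_e-r_vd_v$ at $v$. We complete it to a circulation using the edges $(v,0)$, each of which then carries at most $w_v\le w_v^2$ in absolute value. Extend $S$ to these edges by the same formula. Its bilinear form is unchanged on vectors that vanish at $0$. Because $y$ is now a circulation, the form is also unchanged when a constant vector is added to either argument.

Two sets $C,C'\in\mathcal C$ are disjoint or nested. If they are nested, subtract $\mathbf 1$ from the indicator of the larger one. In both cases the two vectors now have disjoint supports. Hence $\mathbf 1_C^TS\mathbf 1_{C'}$ is a sum of terms $\pm y_e$ over edges that cross both sets.

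So each edge $e$, including the edges $(v,0)$, contributes one linear term. Its matrix has a row with entry $w_e/w(C)$ for each $C$ that $e$ crosses. Its coefficients have absolute value at most $|y_e|/w_e^2\le14M^2/c$, by Lemma 2. These terms add at most $1$ to each column sum. ∎

**The new point.** Apply Theorem 1 to $F$ with accuracy $\epsilon_1=1/(400M\Theta)$. Let $\hat z_e=\zeta_e+\lambda_ez_e$ be the point of $\mathcal R(z_e)$ for which $\hat z_e-z_e$ has coordinates $(\Xi_ex+\psi_e-\phi_e,\ \phi_e)$.

Compute a flow with net outflow $-\sigma$ that uses at most a fraction $\Theta\epsilon_1$ of each capacity. Add its value on arc $e$ to $w_e\phi_{e,1}$. Split its value on $(v,0)$ in proportion to the summands of $w_v$, and add the share belonging to $k_e$ to $k_e\phi_{e,2}$.

The vector $x$ and the corrected $\phi_e$ define a new family $z_e^+$. Only the shares belonging to $r_vd_v$ remain in (15), so
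$$|d_v^+-d_v^*|\le d_v/(400M).$$
This proves the second condition of (14) for $2\tau/3$, and gives $d/2\le d^+\le d$.

For the other conditions, drop the index $e$. We have
$$\|z^+-\hat z\|\le2\epsilon_1+2k\Theta\epsilon_1\le\tfrac34\cdot\frac k{100M}.$$
Since $\lambda\ge1/100$ and $z$ is $M$-central, $\lambda z\pm(z^+-\hat z)\in K$. Thus both $z^+-\zeta$ and $\zeta+2\lambda z-z^+$ lie in $K$. In particular $r^+>0$. By (6), (10) and (11),
$$\nu\le Q(z^+)\le\nu+4\lambda N\le1+0.09N,\qquad\langle z,z^+\rangle\ge N. \tag{17}$$
Let $k^+=\sum_eQ(z_e^+)$. By (8) and (17),
$$\sum_eN_e\le r^Td^++(r^+)^Td\le2m+2k^+,\qquad k^+\le m+0.09(2m+2k^+).$$
Hence $k^+\le1.5m$, which proves the third condition.

It follows that $N\le5m$ on every arc, so $\nu=1+N/\Lambda$ in (10). Then (17) gives $Q(z^+)/\nu\le1+0.08\Lambda\le0.09\Lambda$. By Lemma 3, $z^+$ is $(M/3)$-central. This proves the first condition.

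The estimates leave room for the approximate evaluation of $H_e$. In particular, an error of a factor two in the new width changes the norm by at most a factor two. If the random family $\mathcal C$ is bad, the solver may exceed its bounds or the correcting flow may be too large. We detect either event and repeat the iteration.

### 4.5 Complexity analysis

To start, let every $r_v$ equal $r_0=(20B)^{-1/2}$, and let every $z_e$ be the center of weight $1$. Since $1/(8r_0^2)>B$, each chord ends on the vertical ray, and
$$y_e=r_0^2G_e(2)-\tfrac18\in\big[-\tfrac18,\ -\tfrac18+\tfrac1{10}\big].$$
Hence
$$r_0d_v=\sum_{e\text{ into }v}(y_e+1)-\sum_{e\text{ out of }v}y_e$$
is within $n_v/10$ of $n_v$. With Lemma 3, this gives (14) for $\tau=1/r_0$.

At every iteration, $m\le r^Td\le1.1\tau m\max_vr_v$. Divide the whole family by $\max_vr_v$. The total subsidy is then at most $3m\tau^2$, and the flow $y$ has total imbalance at most $6m\tau^2$. By (7), the true flows $r_ur_vG_e(r_u/r_v)$ have total imbalance at most $5m\sqrt B\,\tau+18m\tau^2$. So we may stop when $\tau\le\eta/(23m\sqrt B)$. This takes $O(\log(mB/\eta))$ iterations.

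During the run, (14) gives $1\le k_e\le2m$ and $r_v\le3m/\tau$. Each iteration has $r_v^+\ge(1/100-\epsilon_1)r_v$. So $r_v$ and $1/r_v$ stay moderate. By Lemma 2, the same holds for all widths and capacities. Lemma 4 and the cited routing result therefore apply, and an iteration costs $\tilde O(m)$ operations in expectation. We have proved

**Theorem 2.** *In a money network with $m$ arcs and parameters $B$ and $c$, an $\eta$-balanced vector can be computed in $O(\log(mB/\eta))$ iterations. The expected total cost is $m\,(\log(mB/\eta)/c)^{O(1)}$ arithmetic operations and evaluations of the functions $G_e$ to inverse polynomial accuracy.*

Together with Lemma 1, this gives our main result.

**Theorem 3.** *For an exchange market with additively separable utilities satisfying Assumption 2, a randomized algorithm computes an $\epsilon$-equilibrium with an expected number*
$$m\,\big(\log(mU/\epsilon)/c\big)^{O(1)}$$
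*of arithmetic operations and evaluations of the functions $u'_{ij}$. It also returns the bundles, to within $\epsilon/m$ in each entry. In particular, the bound is $m\log^{O(1)}(mU/\epsilon)$ for linear utilities, and for any mixture of CES utilities whose exponents are at least a fixed $\rho_0>-1$.*

## 5 Exchange Markets That Encode Linear Programs

We now consider $c=0$. Let $A$ be a matrix with entries in $[-1,1]$, and suppose that $Ax^*\ge0$ for some $x^*$ in the unit simplex. The optimality conditions of any solvable linear program, given a bound on the size of a primal-dual solution, take this form after homogenization and scaling.

Fix $0<\alpha\le1/8$. Define a skew-symmetric matrix $W$, of order $n$, by
$$W(y;x;t;s)=\big(Ax+\alpha t\mathbf 1;\ \ -A^Ty-s\mathbf 1;\ \ s-\alpha\mathbf 1^Ty;\ \ \mathbf 1^Tx-t\big).$$
Suppose that $r=(y;x;t;s)$ lies in the unit simplex and $Wr\ge-\alpha^2\mathbf 1$. Multiplying the second block by $x^*$ gives $s\le\alpha^2$. The third block then gives $\mathbf 1^Ty\le2\alpha$, and the fourth gives $\mathbf 1^Tx\ge1/3$. By the first block, the point $\tilde x=x/\mathbf 1^Tx$ satisfies $A\tilde x\ge-6\alpha\mathbf 1$.

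Such an $r$ can be read from a market. Let $S$ be the entrywise positive part of $W$, so that $W=S-S^T$. Put $\eta=\alpha^2/(n+1)$ and $C=I+\eta S$. Agent $i$ owns good $i$ and has utility $-\sum_jC_{ij}^2/x_{ij}$, summed over the nonzero $C_{ij}$. These are CES preferences with $\rho=-1$.

Given prices, put $r_j=\sqrt{p_j}$, scaled so that $\mathbf 1^Tr=1$. The exact demand is
$$x_{ij}=C_{ij}h_i/r_j,\qquad h_i=r_i^2/(Cr)_i.$$
Take $\epsilon=\eta^2/4$. At an $\epsilon$-equilibrium, conditions (a) to (c) bound the exact demand for each good by $e^\epsilon(1+\epsilon)/(1-\epsilon)\le1+\eta^2$. That is, $C^Th\le(1+\eta^2)r$. Also $h\ge2r-Cr=r-\eta Sr$. Therefore
$$(1+\eta^2)r\ge(I+\eta S^T)(r-\eta Sr)=r-\eta Wr-\eta^2S^TSr.$$
The entries of $S^TSr$ are at most $n$, so $Wr\ge-\eta(n+1)\mathbf 1=-\alpha^2\mathbf 1$, as required.

This market does have $\epsilon$-equilibria. Apply Theorem 3 with accuracy $\epsilon/2$ to the marginal utilities $C_{ij}^2x^{c-2}$. The price ratios in Lemma 1 are bounded independently of $c$, so the quantities purchased stay bounded away from zero. For small enough $c$, the result is an $\epsilon$-equilibrium of the present market. We conclude

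**Theorem 4.** *Let $A$ have entries in $[-1,1]$, and let $Ax\ge0$ be solvable on the unit simplex. For $0<\alpha\le1/8$, finding a point of the simplex with $Ax\ge-6\alpha\mathbf 1$ reduces in linear time to finding an $\epsilon$-equilibrium of a CES exchange market with $\rho=-1$. The size of the market is linear in the number of rows, columns and nonzeros of $A$, and $\epsilon=\alpha^4/(4(n+1)^2)$, where $n$ is the number of goods.*

## 6 Final Remarks

By Theorem 4, a nearly linear bound at relative risk aversion two would give a nearly linear time algorithm for solving sparse linear programs, with polynomially bounded data and solutions, to inverse polynomial accuracy. Some dependence on $c$ in Theorem 3 is therefore necessary unless such an algorithm exists.

Our results concern approximate equilibria. The powers of the logarithms are large, and we have not tried to reduce them. In particular, the bound is not linear in $\log(1/\epsilon)$, and we claim no improvement for computing exact equilibria of linear markets.

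Separability was used to make each money flow depend on only two vertices. Nested CES utilities and production with several inputs lead to flows that depend on more. It remains open whether the convex cases of those models can also be solved in nearly linear time.

## References

[1] K. Arrow and G. Debreu. "Existence of an equilibrium for a competitive economy." *Econometrica*, 22:265–290, 1954.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. "Almost-linear time algorithms for decremental graphs: Min-cost flow from duality." FOCS, 2024.

[3] L. Chen, Y. Ye, and J. Zhang. "On equilibrium pricing as convex optimization." *J. of Computational Mathematics*, 28(5):569–578, 2010.

[4] X. Chen, D. Paparas, and M. Yannakakis. "The complexity of non-monotone markets." STOC, 2013. arXiv:1211.4918.

[5] B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan. "Market equilibrium for CES exchange economies: Existence, multiplicity, and computation." FSTTCS, 2005.

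[6] B. Codenotti, S. Pemmaraju, and K. Varadarajan. "On the polynomial time computation of equilibria for certain exchange economies." SODA, 2005.

[7] B. Codenotti and K. Varadarajan. "Market equilibrium in exchange economies with some families of concave utility functions." Working paper, 2005.

[8] N. R. Devanur, J. Garg, and L. A. Végh. "A rational convex program for linear Arrow-Debreu markets." arXiv:1307.8037.

[9] R. Duan, J. Garg, and K. Mehlhorn. "An improved combinatorial polynomial algorithm for the linear Arrow-Debreu market." SODA, 2016. arXiv:1510.02694.

[10] J. Garg and L. A. Végh. "A strongly polynomial algorithm for linear exchange markets." STOC, 2019.

[11] K. Jain. "A polynomial time algorithm for computing the Arrow-Debreu market equilibrium for linear utilities." FOCS, 2004.

[12] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. "An improved cutting plane method for convex optimization, convex-concave games and its applications." STOC, 2020. arXiv:2004.04250.

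[13] S. Jiang, L. Li, A. Sidford, and C. Zhang. "Two-sparse finite-sum optimization." arXiv:2612.06765, 2026.

[14] E. Kofman and S. Junco. "Quantized-state systems: A DEVS approach for continuous system simulation." *Transactions of the Society for Computer Simulation International*, 18(3):123–132, 2001.

[15] J. Li, S. Rao, and D. Wang. "Congestion-approximators from the bottom up." SODA, 2025. arXiv:2407.04976.

[16] E. Nenakhov and M. Primak. "About one algorithm for finding the solution of the Arrow-Debreu model." *Kibernetica*, (3):127–128, 1983.

[17] R. Peng. "Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time." SODA, 2016. arXiv:1411.7631.

[18] H. Räcke, C. Shah, and H. Täubig. "Computing cut-based hierarchical decompositions in almost linear time." SODA, 2014.

[19] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[20] J. Sherman. "Nearly maximum flows in nearly linear time." FOCS, 2013. arXiv:1304.2077.

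[21] A. Wice. "Maximum flow and minimum-cost flow in near-linear time." arXiv:2612.21496, 2026.

[22] Y. Ye. "A path to the Arrow-Debreu competitive market equilibrium." *Math. Programming*, 111:315–348, 2008.
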